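\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lx}{\mathcal{L}}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\psimu}{\psi_\mu}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
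\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{Exactness Threshold of the Forward-backward Semi-Envelope\\ under Gaussian Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the parameter $\mu$ of the forward-backward semi-envelope of Hu, Liu, Toh and Xiao can be on typical instances. The feasible set is cut out of the nonnegative orthant of $\R^n$, or of the cone of $n\times n$ positive semidefinite matrices, by a normalization and $m$ Gaussian linear equations. The objective is a normalized smooth function plus a Gaussian linear term. Our results hold with probability tending to one as $m\to\infty$ and $m/n\to0$. Let $N=2^{-m}\binom{n}{m+1}$, the expected number of vertices in the orthant case. For the orthant we prove that the threshold for exactness is $\mu=N^{-1+o(1)}$. Above it, for any projective mapping chosen independently of the linear term, the semi-envelope drops below the optimal value at a feasible point. If the mapping is polynomially bounded and $\mu\le1$, the semi-envelope also has a spurious local minimizer superpolynomially close to the cone. Below the threshold, the standard projective mapping gives the correct stationary points and global minimizers on the whole affine space. For the semidefinite cone we prove the same failure above $N^{-1/2+o(1)}$. The orthant result also forces a penalty parameter of at least $N^{1-o(1)}$ in smooth exact penalty functions of Glad--Polak type.
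\end{abstract}

\section{Introduction}

This paper concerns the constrained optimization problem
\begin{equation}\tag{NCP}\label{NCP}
\min_{x\in\X}\ f(x)\qquad\text{s. t.}\quad x\in\M:=\{x\in\mathcal E: c(x)=0\},
\end{equation}
where $\X$ is a closed convex subset of a Euclidean space $\mathcal E$. We write $\K:=\X\cap\M$ for the feasible set and $f^*$ for the optimal value. Our interest is in typical instances, which we draw from the following model.

\begin{assumpt}\label{As_model}
\begin{enumerate}
\item Either $\X=\R^n_+$ in $\mathcal E=\R^n$, and $\one$ is the all-ones vector, or $\X=\Sn_+$ in the space $\mathcal E=\Sn$ of symmetric matrices, and $\one$ is the identity matrix.
\item With $p:=m+1$, the constraint mapping is $c(x)=Ax-b\in\R^p$, where
\[
Ax=(\inner{\one,x},Gx),\qquad Gx=(\inner{G_1,x},\dots,\inner{G_m,x}),\qquad b=(1,0,\dots,0).
\]
\item The objective is $f(x)=f_0(x)+\inner{g,x}$, where $f_0$ is a fixed $C^2$ function with $\norm{\nabla f_0(0)}\le1$ and $\norm{\nabla^2f_0}\le1$ on $\mathcal E$.
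\item The vectors $G_1,\dots,G_m,g$ are independent standard Gaussian vectors in $\mathcal E$.
\end{enumerate}
\end{assumpt}

The choice $f_0=0$ gives random linear and semidefinite programs. Throughout, \emph{with high probability} means with probability tending to one as $\min\{m,n/m\}\to\infty$, and $o(1)$ refers to the same limit. These instances are regular in the usual senses. Almost surely every feasible point satisfies constraint nondegeneracy, and with high probability there is a Slater point with margin $n^{-2}$ (Lemma \ref{Le_basic}).

The forward-backward envelope \cite{PB,STP} turns minimization over a convex set into smooth unconstrained minimization. Applied to $\K$, it is exact for every parameter $\mu<1$, but each evaluation needs a projection onto $\K$. Hu, Liu, Toh and Xiao \cite{HLTX} recently introduced a semi-envelope that only needs a projection onto $\X$. It is built from a \emph{projective mapping}, a notion from the constraint dissolving approach of \cite{XTWT}.

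\begin{assumpt}\label{As_Q}
\begin{enumerate}
\item $Q$ is a locally Lipschitz smooth mapping from $\mathcal E$ to the positive semidefinite operators on $\mathcal E$. For $x\in\X$, the null space of $Q(x)$ is the span of the normal cone $\NX(x)$.
\item $Q$ may depend on $f_0$ and, measurably, on $G$. It does not depend on $g$.
\end{enumerate}
\end{assumpt}

The standard choices \cite[Table 3]{HLTX} are $Q(x)=\Diag(x)^2$ for $\R^n_+$ and $Q(x)y=(x^2y+yx^2)/2$ for $\Sn_+$. With $\tau(x):=\norm{c(x)}^2+\dist(x,\X)^2$, put
\begin{equation}\label{Eq_Lambda}
\Lambda(x):=\big(AQ(x)A\tp+\tau(x)I\big)^{-1}AQ(x),\qquad s(x):=\big(I-A\tp\Lambda(x)\big)\nabla f(x).
\end{equation}
In \cite{HLTX}, $\tau$ carries a factor $L_\tau>0$, which we absorb into $Q$. The forward-backward semi-envelope problem is
\begin{equation}\tag{FBSE}\label{FBSE}
\min_{x\in\M}\ \psimu(x):=f(x)+\min_{w\in\X}\Big\{\inner{s(x),w-x}+\frac1{2\mu}\norm{w-x}^2\Big\}.
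\end{equation}
For compact $\X$, it is shown in \cite{HLTX} that \eqref{NCP} and \eqref{FBSE} have the same stationary points near $\K$ if $\mu$ is at most an explicit constant $\mu_{\max}$. That paper also gives a projected gradient method whose iteration bound is proportional to $\mu^{-1}\varepsilon^{-2}$.

The exponent of $\varepsilon$ is optimal for deterministic methods over general convex sets given by projections \cite{HMT}. Much less is known about $\mu$. The constant $\mu_{\max}$ comes from a sufficient condition, and it depends on $Q$, which the user is free to design. The situation is similar for smooth exact penalty functions based on multiplier estimates \cite{Fl,GP,EFOS,XTWT}. Estrin et al.\ \cite{EFOS} identify the penalty parameter needed for nonnegative curvature at a given solution, but this is a local quantity. Known results on random linear programs do not decide the matter. For Gaussian data, the expected logarithm of a condition number of the optimal solution is $O(\log n)$ \cite{CC}. For the measure $\bar\chi_A$, which involves all bases, Todd, Tun\c{c}el and Ye \cite{TTY} prove the upper bound $O(\min\{m\log n,n\})$. This raises the following question.
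\begin{quote}
Can a sharper analysis, or a better projective mapping, make the semi-envelope exact on typical instances with an inverse polynomial parameter?
\end{quote}

We show that the answer is no, and we determine the threshold for the orthant. Let
\[
N:=2^{-m}\binom{n}{m+1},\qquad\text{so that}\qquad \log N=(1+o(1))\,m\log(n/m).
\]
For $\X=\R^n_+$, this is the expected number of vertices of $\K$, since the kernel of $m+1$ columns of $G$ contains a positive vector with probability $2^{-m}$. Under Assumptions \ref{As_model} and \ref{As_Q}, the following statements hold with high probability.

\begin{itemize}
\item For $\X=\R^n_+$ and any $Q$, there is a feasible point at which $\psimu\le f^*-1$ for all $\mu\ge n^{12}(Cm/n)^m=N^{-1+o(1)}$ (Theorem \ref{Th_fail}). If also $\mu\le1$ and $\norm Q$ is polynomially bounded on the part of $\M$ within distance one of $\X$, then \eqref{FBSE} has a spurious local minimizer within distance $N^{-1/4+o(1)}$ of $\X$.
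\item For $\X=\R^n_+$ and $Q(x)=\Diag(x)^2$, the two problems have the same stationary points and global minimizers on all of $\M$ for every $\mu\le n^{-C}\binom{n}{m+1}^{-1}=N^{-1+o(1)}$ (Theorem \ref{Th_exact}). By comparison, once the orthant is truncated so that \cite{HLTX} applies, the guarantee there is local and has $\mu_{\max}\le N^{-2+o(1)}$ (Remark \ref{Rm_compact}).
\item For $\X=\Sn_+$ and any $Q$, the failure in the first item occurs for $\mu\ge n^C(3m/n)^{m/2}=N^{-1/2+o(1)}$, with distance $N^{-1/8+o(1)}$ (Theorem \ref{Th_sdp}).
\end{itemize}
Here $C$ is an absolute constant. The first item also gives a lower bound of $N^{1-o(1)}$ on the penalty parameter of Glad--Polak type functions (Corollary \ref{Co_GP}).

The failure is caused by feasible points that are extremely close to being degenerate. At such a point the null space condition on $Q$ forces a huge multiplier estimate, which pulls $\psimu$ down. We prove that these points exist by two second moment arguments. The matching exactness result rests on a Cauchy--Binet expansion of $\Lambda$.

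Section 2 fixes notation and lists the results that we quote. Section 3 derives the failure of exactness from near degeneracy and proves both bounds for the orthant. Section 4 treats the semidefinite cone, and Section 5 states what remains open.

\section{Preliminary}

\subsection{Notation}

Norms on $\mathcal E$ are Euclidean (Frobenius on $\Sn$), and linear maps carry the operator norm. We write $H'[h]$ for the derivative of a mapping $H$ in the direction $h$. For $x\in\X$, let $\Lx(x)$ be the orthogonal complement of $\NX(x)$. This is the lineality space of the tangent cone, and it is the range of $Q(x)$. For $x\in\K$, define
\[
\sigma(x):=\min_{\norm u=1}\norm{P_{\Lx(x)}A\tp u},
\]
where $P_{\Lx(x)}$ is the orthogonal projector. Constraint nondegeneracy at $x$ means $\sigma(x)>0$. We also set
\[
\Delta:=\{x\in\X:\inner{\one,x}=1\},\qquad \K_1:=\{x\in\M:\dist(x,\X)\le1\},\qquad M_Q:=\sup_{x\in\K_1}\norm{Q(x)}.
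\]

The letter $C$ denotes absolute constants, and \emph{$a\lesssim a'$ means $a\le n^Ca'$}. We always take $m$ and $n/m$ sufficiently large. For any fixed $C$ and $C'$ we then have
\begin{equation}\label{Eq_superpoly}
(Cm/n)^{m/4}\le n^{-C'},
\end{equation}
as one sees by treating $m\le\sqrt n$ and $m>\sqrt n$ separately.

\subsection{Stationarity and exactness}

\begin{defin}
A point $x\in\K$ is stationary for \eqref{NCP} if $0\in\nabla f(x)+\mathrm{range}(A\tp)+\NX(x)$. A point $x\in\M$ is stationary for \eqref{FBSE} if $\nabla\psimu(x)\in\mathrm{range}(A\tp)$. We call $\psimu$ \emph{exact} if the two problems have the same stationary points, global minimizers and optimal value.
\end{defin}

Our negative results establish the following property, which locates the failure at or near the feasible set.

\begin{defin}\label{De_fail}
For $\mu_0\in(0,1]$, we say that \eqref{FBSE} \emph{fails above $\mu_0$} if both of the following hold.
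\begin{enumerate}
\item There is $\bar x\in\K$ with $\psimu(\bar x)\le f^*-1$ for all $\mu\ge\mu_0$.
\item For all $\mu\in[\mu_0,1]$, every minimizer $\hat x$ of $\psimu$ over $\K_1$ satisfies $\dist(\hat x,\X)\le M_Q^{1/2}\mu_0^{1/4}$.
\end{enumerate}
\end{defin}

Let $r(x):=\Pi_\X(x-\mu s(x))-x$. The next lemma collects facts from \cite[Section 3.2]{HLTX} in the form that we need.

\begin{lem}\label{Le_stat}
Suppose that $\sigma>0$ on $\K$. Then $\psimu$ is $C^1$ near $\M$, and $x\in\M$ is stationary for \eqref{FBSE} if and only if
\begin{equation}\label{Eq_stat}
\inner{r,h}=\mu\inner{s'[h],r}\qquad\text{for all }h\in\mathrm{null}(A).
\end{equation}
Moreover, $x\in\M$ is stationary for \eqref{NCP} if and only if $r(x)=0$, and in that case $\psimu(x)=f(x)$.
\end{lem}
\begin{proof}
The inverse in \eqref{Eq_Lambda} exists on $\K$ because $\sigma>0$, and elsewhere because $\tau>0$. By Danskin's theorem, $\psimu'[h]=\inner{\nabla f-s,h}+\inner{s'[h],r}-\inner{r,h}/\mu$. The first term vanishes when $Ah=0$, which gives \eqref{Eq_stat}.

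The equation $r=0$ says that $x\in\X$ and $-s\in\NX(x)$. It implies stationarity for \eqref{NCP} and $\psimu(x)=f(x)$. Conversely, let $x\in\K$ and $\nabla f(x)=A\tp\lambda+z$ with $-z\in\NX(x)$. Since $\Lambda A\tp=I$ and $\Lambda z=0$, we get $s=z$, and so $r=0$.
\end{proof}

Suppose that \eqref{FBSE} fails above $\mu_0$ and that $M_Q^2\mu_0<1$. Then the point $\hat x$ of Definition \ref{De_fail} lies in the interior of $\K_1$ relative to $\M$, so it is a local minimizer of \eqref{FBSE}. Its value is below $f^*$, so by Lemma \ref{Le_stat} it is not stationary for \eqref{NCP}. We call such a local minimizer \emph{spurious}.

\subsection{Probabilistic tools}

We use the inequality $\Prob(Z>0)\ge(\Ex Z)^2/\Ex Z^2$ for $Z\ge0$, and the following known results.

\begin{description}
\item[(T1)] The singular values of a $j\times k$ standard Gaussian matrix, $j\le k$, lie within $\sqrt j+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. By Chernoff's bound, $(te^{1-t})^{j/2}$ bounds $\Prob(\chi_j^2\le tj)$ for $t\le1$ and $\Prob(\chi_j^2\ge tj)$ for $t\ge1$.
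\item[(T2)] The convex hull of $k$ independent standard Gaussian vectors in $\R^j$ misses the origin with probability $2^{1-k}\sum_{i<j}\binom{k-1}{i}$ \cite{We}.
\item[(T3)] If $S$ is standard Gaussian in $\mathbb S^k$, then $(\log|\det(\sqrt2S)|-\frac12\log k!+\frac14\log k)/\sqrt{\log k}$ converges in law to a standard normal variable \cite{DL,BL}. In particular, $|\det(\sqrt2S)|\ge\sqrt{k!}/k$ with probability tending to one.
\item[(T4)] (Kac--Rice formula; see \cite[Chapter 6]{AW}.) Let $F(z)=\inner{G,\Phi(z)}$, where $G$ is a finite-dimensional standard Gaussian vector and $\Phi$ is smooth on a Riemannian manifold. Suppose that each $\nabla F(z)$ has a density $p_z$. Let $\varphi(z,G)\ge0$ be measurable and vanish where $\nabla^2F(z)$ is singular. Then, summing over nondegenerate critical points,
\[
\Ex\sum_{z:\nabla F(z)=0}\frac{\varphi(z,G)}{|\det\nabla^2F(z)|}=\int\Ex[\varphi(z,G)\mid\nabla F(z)=0]\,p_z(0)\,dz .
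\]
In this setting the identity is the coarea formula on $\{(z,G):\nabla F(z)=0\}$.
\end{description}

\section{Exactness Threshold of the Semi-Envelope}

Sections \ref{Se_basic} and \ref{Se_mech} apply to both cones and reduce the failure of exactness to the existence of a feasible point with small $\sigma$. Section \ref{Se_vertex} finds such a point for the orthant. Section \ref{Se_exact} proves the matching exactness result.

\subsection{Basic estimates}\label{Se_basic}

\begin{lem}\label{Le_basic}
Under Assumption \ref{As_model}, almost surely $\sigma>0$ on $\K$. With high probability, the following also hold.
\begin{enumerate}
\item $\norm G\le n$, $\norm A\le2n$ and $\norm g\le n$.
\item The set $G\Delta$ contains the ball of radius $1/4$ about the origin.
\item There is $x^\circ\in\K$ with $x^\circ-n^{-2}\one\in\X$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim is the usual genericity argument (cf.\ \cite{AHO}). The set $\Delta$ is a finite union of manifolds, given by fixing the support or the rank, with tangent spaces $\Lx(x)\cap\one^\perp$. On each of them $(G,x)\mapsto Gx$ is a submersion, since $x\ne0$. By parametric transversality, almost surely $G$ maps $\Lx(x)\cap\one^\perp$ onto $\R^m$ for all $x\in\K$. As $x\in\Lx(x)$ and $Ax=b$, we get $A\Lx(x)=\R^p$.

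Item 1 follows from (T1). For item 2, restricting to diagonal matrices reduces the semidefinite case to the orthant. There $\norm G\le3\sqrt n$ with high probability. For a fixed unit vector $u$, we have $\norm{(G\tp u)_+}\ge\sqrt n/2$ with probability at least $1-e^{-n/C}$. A union bound over a $1/12$-net of size $25^m$ gives $\norm{(G\tp u)_+}\ge\sqrt n/4$ for all unit $u$. Hence some entry of $G\tp u$ is at least $1/4$. This bounds the support function of $G\Delta$ from below and proves item 2.

For item 3, let $t=1/(1+4\sqrt n)$. Since $\norm{G\one/n}\le\sqrt n$, item 2 provides $w\in\Delta$ with $(1-t)Gw=-tG\one/n$. Take $x^\circ=t\one/n+(1-t)w$.
\end{proof}

For $x\in\M$, write $x=x_+-x_-$ with $x_+=\Pi_\X(x)$, and let $d=\norm{x_-}=\dist(x,\X)$. Then $\norm{x_+}\le\inner{\one,x_+}\le1+\sqrt n\,d$. On the event of Lemma \ref{Le_basic} we therefore have
\begin{equation}\label{Eq_growth}
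\norm x\le1+2\sqrt n\,d,\qquad\norm{\nabla f(x)}\le n+2+2\sqrt n\,d .
\end{equation}
In particular, $\K_1$ is compact and convex, $\norm{\nabla f}\le2n$ on $\K_1$, and $f$ varies by at most $n^2$ on $\K_1$.

\subsection{Failure of exactness at nearly degenerate points}\label{Se_mech}

The next proposition shows that one nearly degenerate feasible point limits $\mu$, whatever the projective mapping.

\begin{prop}\label{Pr_mech}
Let Assumptions \ref{As_model} and \ref{As_Q} hold, and let $0<\sigma_0\le n^{-6}$ be deterministic. Suppose that $\bar x$ is a function of $G$, and that with high probability $\bar x\in\K$ and $\sigma(\bar x)\le\sigma_0$. Then with high probability \eqref{FBSE} fails above $\mu_0=n^{12}\sigma_0^2$, with this point $\bar x$.
\end{prop}
\begin{proof}
Write $\Lambda=\Lambda(\bar x)$ and $P=P_{\Lx(\bar x)}$. We have $\Lambda A\tp=I$ and $\Lambda P=\Lambda$, so $\Lambda(PA\tp u)=u$ for all $u$. Hence $\norm\Lambda\ge1/\sigma_0$. Let $v$ be a leading right singular vector of $\Lambda$. Given $G$, the variable $\inner{v,\nabla f(\bar x)}$ is Gaussian with variance one, so its modulus is at least $1/n$ with probability at least $1-1/n$. Thus, with high probability, the conclusions of Lemma \ref{Le_basic} hold and $\lambda:=\Lambda\nabla f(\bar x)$ satisfies
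\[
\norm\lambda\ge\ell:=\frac1{n\sigma_0}=n^5\mu_0^{-1/2}.
\]

Split $\lambda=(\lambda_0,\lambda')\in\R\times\R^m$. Choose $w'\in\Delta$ with $\inner{\lambda',Gw'}\ge\norm{\lambda'}/4$, and let $w=(1+\frac12\mathrm{sign}\,\lambda_0)w'\in\X$. Then $\norm{w-\bar x}\le3$ and $\inner{\lambda,Aw-b}\ge\norm\lambda/8$. It follows that
\[
\inner{s(\bar x),w-\bar x}=\inner{\nabla f(\bar x),w-\bar x}-\inner{\lambda,Aw-b}\le6n-\ell/8\le-\ell/16 .
\]
Insert the point $\bar x+t(w-\bar x)$, with $t=\min\{1,\mu\ell/144\}$, in the definition of $\psimu$. This gives
\[
\psimu(\bar x)\le f(\bar x)-\frac{t\ell}{16}+\frac{9t^2}{2\mu}\le f(\bar x)-\frac{t\ell}{32}.
\]
For $\mu\ge\mu_0$ we have $t\ell/32\ge n^5/32\ge2n^2$. Since $f(\bar x)\le f^*+n^2$, the first part of Definition \ref{De_fail} follows.

Now let $\mu\in[\mu_0,1]$ and let $\hat x$ minimize $\psimu$ over $\K_1$. We have
\[
f(\hat x)-\tfrac\mu2\norm{s(\hat x)}^2\le\psimu(\hat x)\le\psimu(\bar x),
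\]
so $\frac\mu2\norm{s(\hat x)}^2\ge t\ell/32-n^2\ge t\ell/64$. As $t\ge\mu$, we get $\norm{s(\hat x)}\ge\sqrt{\ell/32}\ge4n^2\mu_0^{-1/4}$. Suppose that $d=\dist(\hat x,\X)>0$. Every matrix $T$ satisfies $\norm{(TT\tp+d^2I)^{-1}T}\le1/(2d)$. With $T=AQ(\hat x)^{1/2}$, this yields $\norm{\Lambda(\hat x)}\le M_Q^{1/2}/(2d)$. Therefore $\norm{s(\hat x)}\le2n+2n^2M_Q^{1/2}/d$. The two bounds on $\norm{s(\hat x)}$ give $d\le M_Q^{1/2}\mu_0^{1/4}$.
\end{proof}

\subsection{Nearly degenerate vertices for the orthant}\label{Se_vertex}

In the rest of this section $\X=\R^n_+$, and $B$ denotes a subset of $\{1,\dots,n\}$ of size $p$. We first expose $m-1$ rows of $G$. They define a polytope with many edges, and we look for an edge on which the last row is tiny and changes sign. The second moment is taken over a distribution on edges that is spread in the sense of \cite{FKNP}.

\begin{prop}\label{Pr_vertex}
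Under Assumption \ref{As_model} with $\X=\R^n_+$, with high probability $\K$ has a vertex $\bar x$ with $\sigma(\bar x)^2\le(Cm/n)^m$.
\end{prop}
\begin{proof}
Let $G'$ consist of the first $m-1$ rows of $G$, and let $\gamma$ be the last row. The space $E_B:=\{v\in\R^n:\mathrm{supp}(v)\subseteq B,\ G'v=0\}$ is a uniformly distributed plane in $\R^B$. Let $U_B\in\R^{n\times2}$ be an orthonormal basis of $E_B$, and put $P_B=U_BU_B\tp$. For $I\subseteq B$, let $U_{B,I}$ consist of the rows of $U_B$ indexed by $I$, and let
\[
V(B,I):=\det(U_{B,I}\tp U_{B,I})^{1/2}.
\]
This quantity is nondecreasing in $I$. For a small absolute constant $\epsilon>0$, call $B$ \emph{good} if
\begin{enumerate}
\item[(a)] $E_B$ contains a vector that is positive on $B$;
\item[(b)] $V(B,I)\ge\epsilon^p$ whenever $|I|\ge2$, and $V(B,I)\ge\epsilon$ whenever $|I|\ge p/2$.
\end{enumerate}

\emph{Step 1: a fixed set $S$ of $4p$ indices contains a good set with high probability.} By (T2), with high probability the origin is a convex combination of the columns of $G'$ indexed by $S$. Almost surely any $m-1$ columns are independent. By Carath\'eodory's theorem, the origin is then a combination of exactly $m$ of them with positive weights. These columns span $\R^{m-1}$, so adding any further index of $S$ gives a set with property (a).

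We check (b) for all $B\subseteq S$ at once. The plane $E_B$ has the law of the range of a $p\times2$ standard Gaussian matrix $T$. Hence $V(B,I)^2$ has the law of $\det(T_I\tp T_I)/\det(T\tp T)$. For $|I|=k$, the numerator is a product of independent $\chi^2_k$ and $\chi^2_{k-1}$ variables. The denominator is at most $(\norm T_{\rm F}^2/2)^2$, which exceeds $(10p)^2$ with probability at most $64^{-p}$. By (T1),
\[
\Prob\big(V(B,I)<a\big)\le64^{-p}+2\Big(\frac{10e\,p\,a}{k-1}\Big)^{(k-1)/2}.
\]
If $\epsilon$ is small enough, this is at most $2\cdot64^{-p}$ both for $k=2$, $a=\epsilon^p$ and for $k\ge p/2$, $a=\epsilon$. There are at most $32^p$ pairs $I\subseteq B\subseteq S$, so a union bound finishes Step 1.

\emph{Step 2: a distribution on good sets.} By Step 1 and Markov's inequality, with high probability at least half of all sets of size $4p$ contain a good set. Fix such a $G'$. Choose one of these sets uniformly, and let $B$ be its lexicographically first good subset. With $\kappa:=4p/n$, every index set $I$ satisfies
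\begin{equation}\label{Eq_spread}
\Prob(I\subseteq B)\le2\kappa^{|I|}.
\end{equation}

\emph{Step 3: the last row.} For good $B$, the nonnegative vectors of $E_B$ form a sector of angle $\theta_B\in(0,\pi)$. Two distinct coordinates $i,j\in B$ vanish on its two boundary rays. The rows of $U_B$ have norm at most one, so $\sin\theta_B\ge V(B,\{i,j\})\ge\epsilon^p$.

Let $t^2=(2\kappa/\epsilon)^m=o(1)$. Let $\mathcal F_B$ be the event that $\norm{P_B\gamma}\le t$ and that $\gamma$ is orthogonal to a vector in the interior of the sector. By rotation invariance in $E_B$,
\[
\pi_B:=\Prob_\gamma(\mathcal F_B)=\frac{\theta_B}{\pi}\big(1-e^{-t^2/2}\big)\ge\frac{\epsilon^pt^2}{4\pi}.
\]
On $\mathcal F_B$, normalizing that vector gives $\bar x\in\K$ with support $B$. Then $\Lx(\bar x)=\R^B$, and $\bar x$ is a vertex since $\sigma(\bar x)>0$ almost surely. Moreover, $P_B\gamma$ is the restriction to $B$ of $\gamma-G'^\top u'$ for some $u'$. The vector $u=(0,-u',1)$ has norm at least one, so $\sigma(\bar x)\le t$.

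\emph{Step 4: the second moment.} Let $Z=\Ex_B[1_{\mathcal F_B}/\pi_B]$, a function of $\gamma$ with mean one. For independent copies $B,B'$,
\[
\Ex Z^2=\Ex_{B,B'}R,\qquad R:=\frac{\Prob_\gamma(\mathcal F_B\cap\mathcal F_{B'})}{\pi_B\pi_{B'}}.
\]
The covariance matrix of $(U_B\tp\gamma,U_{B'}\tp\gamma)$ has determinant $D^2$, where $D:=\det(U_B\tp(I-P_{B'})U_B)^{1/2}\le1$. Comparing Gaussian densities on the product of two discs of radius $t$ gives $R\le e^{t^2}/D$. Since $P_{B'}$ is dominated by the coordinate projector onto $\R^{B'}$, we have $D\ge V(B,B\setminus B')$. We also have $D^2\ge1-\tr(P_BP_{B'})$. There are three cases.
\begin{itemize}
\item If $|B\cap B'|\le p/2$, then $D\ge\epsilon$, and so $1/D\le1+(1-D^2)/\epsilon\le1+\tr(P_BP_{B'})/\epsilon$. By \eqref{Eq_spread}, $\Ex\tr(P_BP_{B'})\le\Ex\sum_{i\in B'}(P_B)_{ii}\le4\kappa$.
\item If $p/2<|B\cap B'|\le p-2$, then $R\le e\,\epsilon^{-p}$. By \eqref{Eq_spread}, this case has probability at most $2^{p+1}\kappa^{p/2}$.
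\item If $|B\cap B'|\ge m$, then $R\le1/\pi_B\le4\pi\epsilon^{-p}t^{-2}$. This case has probability at most $2p\kappa^m$.
\end{itemize}
Altogether,
\[
\Ex Z^2\le e^{t^2}(1+4\kappa/\epsilon)+2e\,(2\sqrt\kappa/\epsilon)^p+8\pi p\,2^{-m}/\epsilon=1+o(1).
\]
Hence $Z>0$ with high probability, so some $\mathcal F_B$ occurs. Finally, $t^2\le(Cm/n)^m$.
\end{proof}

Propositions \ref{Pr_mech} and \ref{Pr_vertex}, together with \eqref{Eq_superpoly}, give our first main result.

\begin{theo}\label{Th_fail}
Let Assumptions \ref{As_model} and \ref{As_Q} hold with $\X=\R^n_+$. Then with high probability \eqref{FBSE} fails above $\mu_+:=n^{12}(Cm/n)^m=N^{-1+o(1)}$.
\end{theo}

The same vertex limits a classical family of penalty functions. Given multiplier functions $\lambda(x)\in\R^p$ and $z(x)\in\R^n$, consider the augmented Lagrangian
\[
\mathcal P_\beta(x)=f(x)-\inner{\lambda(x),c(x)}+\frac\beta2\norm{c(x)}^2+\frac{\norm{(z(x)-\beta x)_+}^2-\norm{z(x)}^2}{2\beta}.
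\]
We say that $\mathcal P_\beta$ is of \emph{Glad--Polak type} if, at each vertex $x$ of $\K$, we have $\nabla f(x)=A\tp\lambda(x)+z(x)$ and $z_i(x)x_i=0$ for all $i$. These equations are solvable at a nondegenerate vertex, so the least squares multipliers of \cite{GP} satisfy them.

\begin{coro}\label{Co_GP}
Under Assumption \ref{As_model} with $\X=\R^n_+$, with high probability every function of Glad--Polak type satisfies $\inf_\K\mathcal P_\beta\le f^*-1$ for all $0<\beta\le1/\mu_+$.
\end{coro}
\begin{proof}
Take $Q(x)=\Diag(x)^2$ and the vertex $\bar x$ of Proposition \ref{Pr_vertex}. Since $z(\bar x)\perp\Lx(\bar x)$, we have $\Lambda(\bar x)\nabla f(\bar x)=\lambda(\bar x)$ and $s(\bar x)=z(\bar x)$. Carrying out the minimization over $w$ in \eqref{FBSE} shows that $\mathcal P_\beta(\bar x)=\psi_{1/\beta}(\bar x)$. Now apply Proposition \ref{Pr_mech}.
\end{proof}

\begin{rmk}\label{Rm_compact}
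The analysis in \cite{HLTX} assumes that $\X$ is compact, and the experiments there add an inactive norm bound to the cone. Proposition \ref{Pr_mech} remains valid if $\X$ is replaced by $\X\cap(M\one-\X)$ with $M\ge2$. Indeed, $\K$ and $\sigma$ do not change, the test point $w$ stays in the set, and $\K_1$ can only shrink.

For the truncated orthant we can also bound the constants in \cite[Tables 1 and 2]{HLTX}. Since $Q(0)=0$ and $\norm{\bar x}\le1$, we have $\sigma_Q\le L_Q\sigma(\bar x)^2$. So the radius there satisfies $\rho\le\sigma_Q/(8M_c^2L_Q)\le\sigma(\bar x)^2$. The oscillation of $f$ on the truncated orthant is at least $1/n$ with high probability, and then $\mu_{\max}\le n\rho^2\le N^{-2+o(1)}$.
\end{rmk}

\subsection{Exactness below the threshold}\label{Se_exact}

We now fix $Q(x)=\Diag(x)^2$. Let $A_B$ be the submatrix of $A$ with columns in $B$. Almost surely every $A_B$ is invertible and every basic solution $y^B:=A_B^{-1}b$ has nonzero entries. Define
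\[
\Gamma:=\max_B\Gamma_B,\qquad\Gamma_B:=\frac{\norm{A_B^{-1}}^2}{\norm{y^B}\min_i|y_i^B|}\ge1 .
\]
The next lemma shows that, up to a polynomial factor, $\Gamma$ is at most the number of bases.

\begin{lem}\label{Le_Gamma}
Under Assumption \ref{As_model} with $\X=\R^n_+$, with high probability $\Gamma\lesssim\binom np$.
\end{lem}
\begin{proof}
Fix $B$. Let $\varsigma$ be the $m$-th singular value of the $m\times p$ matrix $G_B$, and let $v$ be a unit vector in its kernel, with a random sign. By rotation invariance, $v$ is uniform on the sphere and independent of $\varsigma$. We have $y^B=v/\inner{\one,v}$, $\norm{y^B}\ge p^{-1/2}$ and
\[
A_B^{-1}(u_0,u)=G_B^\dagger u+\big(u_0-\inner{\one,G_B^\dagger u}\big)y^B .
\]
Hence $\Gamma_B\le UV$, where $U=(1+2\sqrt p/\varsigma)^2$ and $V=1/\min_i|v_i|$ are independent.

If $\varsigma^2\le t$, then some row of $G_B$ has squared distance at most $mt$ from the span of the other rows. Each such squared distance is a $\chi_2^2$ variable, so $\Prob(\varsigma^2\le t)\le m^2t/2$. Also $\Prob(\min_i|v_i|\le t)\le p^{3/2}t$. Thus $\Prob(U>t)\lesssim1/t$ and $\Prob(V>t)\lesssim1/t$. For $t\ge1$, independence gives
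\[
\Prob(UV>t)\lesssim\Ex\min\{1,U/t\}\lesssim(1+\log t)/t .
\]
Take $t=n^C\binom np$ with $C$ large, and sum over $B$.
\end{proof}

For $x\in\M$ we use the notation
\[
D=\Diag(x),\quad W=AD^2A\tp,\quad\delta=\lambda_{\min}(W)^{1/2},\quad d=\dist(x,\X),\quad\Lambda_0=W^{-1}AD^2 .
\]
Here $\delta>0$, since otherwise $b$ would lie in the span of $p-1$ columns of $A$. The term $\norm{c}^2$ vanishes on $\M$ together with its gradient, so we may take $\tau=d^2$. We use the classical expansion of a weighted least squares solution over bases (see \cite{BT}):
\begin{equation}\label{Eq_CB}
\Lambda_0u=\sum_Bw_BA_B^{-\top}u_B,\qquad w_B:=\frac{\det(A_BD_B)^2}{\det W},\qquad\sum_Bw_B=1 .
\end{equation}
Put $\xi:=\sum_Bw_B\norm{A_B^{-1}}$. Since $\Lambda=R\Lambda_0$ with $R=I-\tau(W+\tau I)^{-1}$ and $\norm R\le1$, we have
\[
\norm\Lambda\le\norm{\Lambda_0}\le\xi,\qquad\xi\ge1/\norm A .
\]

The following lemma controls the ratio $\xi/\delta$ by a single factor $\Gamma$, which is what makes the final bound sharp. The summation in its proof is the one used for volume sampling \cite{AB}.

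\begin{lem}\label{Le_key}
For all $x\in\M$ and $h,v\in\R^n$,
\[
\frac\xi\delta\le n^2\Gamma\norm x,\qquad
\norm{\Lambda'[h]}\le\frac{2\big(1+(1+\norm A)\norm\Lambda\big)}{\max\{\delta,d\}}\norm h,\qquad
\norm{\Lambda'[Dv]}\le4(n+1)\xi\norm v .
\]
\end{lem}
\begin{proof}
Let $w_B>0$ and $z^B=D_B^{-1}y^B$. Since $W\succeq A_BD_B^2A_B\tp$, we have $1/\delta\le\norm{D_B^{-1}}\norm{A_B^{-1}}$. Moreover, $\norm{D_B^{-1}}\min_i|y^B_i|\le\norm{z^B}$ and $\norm{y^B}\le\norm x\norm{z^B}$. Therefore
\[
\norm{A_B^{-1}}/\delta\le\Gamma\norm x\norm{z^B}^2 .
\]
Cramer's rule and the Cauchy--Binet formula give
\[
\sum_{B:w_B>0}w_B\norm{z^B}^2\le\frac n{\det W}\sum_{|I|=p-1}\det[A_ID_I,\ b]^2=n\,\frac{\det(W+bb\tp)-\det W}{\det W}=n\,b\tp W^{-1}b .
\]
As $b=AD\one$ and $DA\tp W^{-1}AD$ is an orthogonal projector, $b\tp W^{-1}b\le n$. This proves the first bound.

Differentiating $(W+\tau I)\Lambda=AD^2$ gives
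\[
\Lambda'[h]=(W+\tau I)^{-1}\big(2AD\Diag(h)(I-A\tp\Lambda)-\tau'[h]\Lambda\big).
\]
The second bound follows from $|\tau'[h]|\le2d\norm h$ and
\begin{equation}\label{Eq_res}
\norm{(W+\tau I)^{-1}AD}\le\max\{\delta,d\}^{-1},\qquad\norm{(W+\tau I)^{-1}}\le\max\{\delta,d\}^{-2}.
\end{equation}

In the direction $Dv$, the derivative of $\det(A_BD_B)^2$ is $2\det(A_BD_B)^2\sum_{i\in B}v_i$. Hence $|w_B'[Dv]|\le4n\norm vw_B$, and \eqref{Eq_CB} gives $\norm{\Lambda_0'[Dv]}\le4n\xi\norm v$. In the same direction, $|\tau'|\le2\norm v\tau$ and $-2\norm vW\preceq W'\preceq2\norm vW$. So both terms of
\[
R'=-\tau'(W+\tau I)^{-1}+\tau(W+\tau I)^{-1}(W'+\tau'I)(W+\tau I)^{-1}
\]
have norm at most $2\norm v$. The product rule for $\Lambda=R\Lambda_0$ gives the third bound.
\end{proof}

We can now show that Theorem \ref{Th_fail} is sharp up to the factor $N^{o(1)}$.

\begin{theo}\label{Th_exact}
Let Assumption \ref{As_model} hold with $\X=\R^n_+$, and let $Q(x)=\Diag(x)^2$. Then with high probability $\psimu$ is exact for all
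\[
0<\mu\le\mu_-:=n^{-C}\binom n{m+1}^{-1}=N^{-1+o(1)} .
\]
\end{theo}
\begin{proof}
We work on the event of Lemma \ref{Le_basic}. By Lemma \ref{Le_Gamma}, it suffices to prove exactness when $\vartheta:=\mu\Gamma\le n^{-C_0}$ for a large absolute constant $C_0$. The exponents hidden in $\lesssim$ below do not depend on $C_0$.

If $d\le1$, then \eqref{Eq_growth} gives $\norm x,\norm{\nabla f},\delta\lesssim1$. We also have $\norm{\Lambda_0}\le\min\{\xi,\norm x/\delta\}$. So Lemma \ref{Le_key} yields
\begin{equation}\label{Eq_near}
1\lesssim\xi\lesssim\Gamma\delta,\qquad\norm{\Lambda_0}^2\lesssim\Gamma,\qquad\norm{\Lambda'}\lesssim\Gamma,\qquad\norm s\lesssim\xi .
\end{equation}
If $d\ge1$, then $\norm x,\norm{\nabla f}\lesssim d$, and \eqref{Eq_res} gives $\norm\Lambda\lesssim1$. Hence $\norm{\Lambda'}\lesssim1/d$ and $\norm s\lesssim d$. In both cases the formula
\begin{equation}\label{Eq_ds}
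s'[h]=(I-A\tp\Lambda)\nabla^2f\,h-A\tp\Lambda'[h]\nabla f
\end{equation}
shows that $\norm{s'}\lesssim\Gamma$. Now let $x\in\M$ be stationary for \eqref{FBSE}.

\emph{Step 1: the residual is small compared with $\delta$.} We have $\norm{r-x_-}\le\mu\norm s$ and $d\le\norm r$. Take $h=x^\circ-x$ in \eqref{Eq_stat}. Then $\norm h\lesssim1+d$ and $\inner{x_-,h}\ge n^{-2}d+d^2$. Dividing by $1+d$ gives
\[
d\lesssim\mu\norm s+\vartheta\,(d+\mu\norm s),
\]
and so $d\lesssim\mu\norm s$. If $d\ge1$, this would imply $1\lesssim\mu\le\vartheta$, which is false for large $C_0$. Hence $d<1$, and \eqref{Eq_near} gives
\begin{equation}\label{Eq_small}
d\le\norm r+\mu\norm s\lesssim\mu\xi\lesssim\vartheta\delta .
\end{equation}

\emph{Step 2: $\norm{\Lambda_0r}\lesssim\vartheta\norm r$.} The vector $r+\mu s$ vanishes in the coordinates where $x+r$ is positive, and $x_i=-r_i$ in all other coordinates. Therefore
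\[
\norm{\Lambda_0(r+\mu s)}\le\frac{\norm{D(r+\mu s)}}\delta\le\frac{\norm r\,\norm{r+\mu s}}\delta\lesssim\vartheta\norm r .
\]
Furthermore, $\Lambda_0s=(\Lambda_0-\Lambda)\nabla f=\tau(W+\tau I)^{-1}\Lambda_0\nabla f$. By \eqref{Eq_small} and $d\le\norm r$, we get $\mu\norm{\Lambda_0s}\lesssim\mu\xi d^2/\delta^2\lesssim\vartheta\norm r$. The two estimates prove the claim.

\emph{Step 3: the residual is zero.} Let $v=DA\tp W^{-1}Ar$ and $h=r-\Lambda_0\tp Ar=r-Dv$. Then $Ah=0$ and $\norm v\lesssim\norm r/\delta$. By Lemma \ref{Le_key} and \eqref{Eq_near},
\[
\norm{\Lambda'[h]}\le\norm{\Lambda'[r]}+\norm{\Lambda'[Dv]}\lesssim\Gamma\norm r+\xi\norm r/\delta\lesssim\Gamma\norm r .
\]
With \eqref{Eq_ds}, the stationarity condition \eqref{Eq_stat} reads
\[
\norm r^2=\inner{\Lambda_0r,Ar}+\mu\inner{\nabla^2f\,h,\ r-\Lambda\tp Ar}-\mu\inner{\Lambda'[h]\nabla f,Ar}.
\]
Each term on the right is $\lesssim\vartheta\norm r^2$ in modulus. For the first this is Step 2, for the second it follows from $\norm\Lambda^2\le\norm{\Lambda_0}^2\lesssim\Gamma$, and for the third from the bound on $\Lambda'[h]$. For large $C_0$ this forces $r=0$. By Lemma \ref{Le_stat}, the two problems have the same stationary points.

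\emph{Step 4: global minimizers.} Completing the square gives
\[
\psimu(x)=f(x)-\frac\mu2\norm s^2+\frac1{2\mu}\dist(x-\mu s,\X)^2 .
\]
For $d\ge1$ we have $|f(x)-f(0)|\lesssim d^2$ and $\norm s\lesssim d$. For large $C_0$ it follows that $\psimu(x)\ge f(0)+d^2$. By \eqref{Eq_growth}, $\psimu$ is coercive on $\M$ and attains its minimum. The global minimizers of both problems are stationary points, and $\psimu=f$ at stationary points. Hence the minimizers and the optimal values coincide.
\end{proof}

\section{The Positive Semidefinite Cone}

In this section $\X=\Sn_+$. We look for a nearly degenerate feasible matrix of rank one. Section \ref{Se_crit} obtains it from a critical point, with a tiny critical value, of an auxiliary Gaussian function. Section \ref{Se_second} shows that such a critical point exists.

\subsection{From critical points to nearly degenerate matrices}\label{Se_crit}

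On the product $\mathcal Z$ of the unit spheres of $\R^n$ and $\R^m$, define
\[
F(v,\lambda):=\sum_{i=1}^m\lambda_i\,v\tp G_iv=\inner{G,\lambda\otimes vv\tp}.
\]
Here $G$ is viewed as a standard Gaussian vector in $\R^m\otimes\Sn$, with Euclidean norm $\norm G_{\rm F}$. We multiply the metric tensor of the first sphere by $2$, so that $(v,\lambda)\mapsto\lambda\otimes vv\tp$ is an isometric immersion.

Given $z=(v,\lambda)$, choose orthonormal coordinates in which $\lambda$ is the last unit vector. Let $S$ be the compression of $G_m$ to $v^\perp$. Let $Y$ be the $(m-1)\times(n-1)$ matrix with rows $\sqrt2P_{v^\perp}G_iv$, $i<m$. In orthonormal frames,
\[
\nabla F=\big(\sqrt2P_{v^\perp}G_mv,\ (v\tp G_iv)_{i<m}\big),\qquad
\nabla^2F=H-F\,I,\qquad H:=\begin{pmatrix}S&Y\tp\\Y&0\end{pmatrix}.
\]
The quantities $F,\nabla F,S,Y$ are disjoint blocks of orthonormal coordinates of $G$. They are therefore independent standard Gaussians. Let $S_0$ be the compression of $S$ to $\mathrm{null}(Y)$. Given $Y$, it is standard Gaussian in $\mathbb S^k$ with $k=n-m$.

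In this section we put $\delta:=n^3(3m/n)^{m/2}$. By \eqref{Eq_superpoly}, $\delta$ is smaller than any fixed power of $1/n$.

\begin{defin}\label{De_good}
A critical point $z$ of $F$ is \emph{good} if $0<|F(z)|\le\delta$ and the following hold.
\begin{enumerate}
\item $\norm G_{\rm F}\le n^2$, and the $m-1$ singular values of $Y$ are at least $\sqrt n/2$.
\item Neither $S$ nor $S_0$ has an eigenvalue in $[-n^{-2},n^{-2}]$.
\item $S_0$ has an eigenvalue at least $1$ and an eigenvalue at most $-1$.
\item $|\det(\sqrt2S_0)|\ge\sqrt{k!}/k$.
\end{enumerate}
\end{defin}

At a good critical point, $vv\tp$ is almost feasible. The next lemma corrects it to a feasible matrix.

\begin{lem}\label{Le_convert}
If $F$ has a good critical point, then some $\bar x\in\K$ satisfies $\sigma(\bar x)^2\lesssim\delta$.
\end{lem}
\begin{proof}
In the coordinates above, $G_mv=Fv$ and $v\tp G_iv=0$ for $i<m$. Put $q(u)=(u\tp G_iu)_{i<m}$. For $u\perp v$,
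\[
q(v+u)=\sqrt2\,Yu+q(u),\qquad(v+u)\tp G_m(v+u)=F+u\tp Su .
\]
Choose a unit vector $a\in\mathrm{null}(Y)$ such that $a\tp Sa$ has modulus at least one and sign opposite to $F$. We have $\norm{Y^\dagger}\le1$ and $\norm{q(u)-q(u')}\le n^2(\norm u+\norm{u'})\norm{u-u'}$. So, uniformly for $0\le t\le2\sqrt\delta$, the map $h\mapsto-Y^\dagger q(ta+h)/\sqrt2$ is a contraction of the ball $\{h\perp v:\norm h\le16n^2\delta\}$. Its fixed point $h(t)$ is continuous in $t$, and $h(0)=0$.

The vector $u(t)=ta+h(t)$ satisfies $q(v+u(t))=0$ and $\norm{u(t)}\le4\sqrt\delta$. The function $F+u(t)\tp Su(t)$ equals $F$ at $t=0$. At $t=2\sqrt\delta$ it equals $F+4\delta\,a\tp Sa+O(n^4\delta^{3/2})$, which has the opposite sign. Take $t$ at which it vanishes, and let $\bar v$ be the normalization of $v+u(t)$. Then $\bar x=\bar v\bar v\tp\in\K$. Since $\Lx(\bar x)=\{\bar vy\tp+y\bar v\tp:y\in\R^n\}$,
\[
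\sigma(\bar x)\le\norm{P_{\Lx(\bar x)}G_m}\le\sqrt2\norm{G_m\bar v}\le\sqrt2\big(\delta+4n^2\sqrt\delta\big).\qedhere
\]
\end{proof}

\subsection{Existence of good critical points}\label{Se_second}

We apply the second moment method through the Kac--Rice formula, as Subag \cite{Su} does for spherical spin glasses. Each critical point is weighted by the reciprocal of its Hessian determinant, so that no determinants appear in the two-point integral.

\begin{prop}\label{Pr_crit}
Under Assumption \ref{As_model} with $\X=\Sn_+$, with high probability $F$ has a good critical point.
\end{prop}
\begin{proof}
Let $\omega=\mathrm{vol}(\mathcal Z)(2\pi)^{-(n+m-2)/2}$, and let $\pi_\delta\ge\delta/2$ be the standard normal measure of $[-\delta,\delta]$. Define
\[
Z:=\sum_{z\text{ good}}\frac1{\omega\,\pi_\delta\,|\det\nabla^2F(z)|}.
\]

\emph{Step 1: each term is at most $2/n$.} Split $v^\perp$ into $\mathrm{null}(Y)$ and its orthogonal complement. Block elimination shows that $|\det H|=\det(YY\tp)\,|\det S_0|$, and that $\norm{H^{-1}}\lesssim1$ at a good point. As $|F|\le\delta$, it follows that
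\begin{equation}\label{Eq_hess}
\norm{(\nabla^2F)^{-1}}\lesssim1,\qquad|\det\nabla^2F|\ge\tfrac12|\det H| .
\end{equation}
Using $k!\ge(k/e)^k$ and $k^k\ge n^ke^{-m}$, we get
\[
|\det H|\ge\Big(\frac n4\Big)^{m-1}\,\frac1n\Big(\frac n{2e}\Big)^{k/2}e^{-m/2}.
\]
By Stirling's formula, the unit sphere of $\R^j$ has volume at least $(2\pi)^{(j-1)/2}(e/j)^{j/2}$. Hence $\omega\ge2^{-1/2}(2e/n)^{n/2}(e/m)^{m/2}$. Multiplying these bounds,
\[
\omega\,|\det\nabla^2F|\ge n^{-2}\Big(\frac{en}{8m}\Big)^{m/2}\ge n^{-2}\Big(\frac n{3m}\Big)^{m/2}=\frac n\delta .
\]

\emph{Step 2: $\Ex Z=1-o(1)$.} By (T4), $\Ex Z$ is the probability of items 1--4 of Definition \ref{De_good} at a fixed $z$, given $\nabla F=0$ and $|F|\le\delta$. The conditioning does not affect the other coordinates of $G$. Item 1 holds with high probability by (T1), and item 4 by (T3). Item 3 holds with high probability because the diagonal entries of $S_0$ are independent standard normals. For item 2, a standard Gaussian matrix in $\mathbb S^j$ is its traceless part plus an independent normal multiple of $I$, of variance $1/j$. So it has an eigenvalue in $[-t,t]$ with probability at most $j^{3/2}t$.

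\emph{Step 3: good points are separated.} If $z=(v,\lambda)$ is good, so are its four sign changes $(\pm v,\pm\lambda)$. By Step 1, such pairs contribute at most $8/n$ to $\Ex Z^2$. Let $z'=(v',\lambda')$ be any other good point, and put
\[
\alpha=\inner{v,v'},\qquad\beta=\inner{\lambda,\lambda'},\qquad w=1-\alpha^2\beta^2 .
\]
If $v'=\pm v$, then $F(z)\lambda=(v\tp G_iv)_i=F(z')\lambda'$, and so $\lambda'=\pm\lambda$. If $\lambda'=\pm\lambda$, then $v'$ is an eigenvector of $\sum_i\lambda_iG_i$ with eigenvalue in $[-\delta,\delta]$, and item 2 forces $v'=\pm v$. Hence $|\alpha|<1$ and $|\beta|<1$.

The third derivatives of $F$ are $\lesssim1$ when $\norm G_{\rm F}\le n^2$. By \eqref{Eq_hess} and Taylor's formula, $z'$ has distance at least $n^{-C}$ from each sign change of $z$. Therefore $w\ge\max\{1-\alpha^2,1-\beta^2\}\ge n^{-C_1}$ for an absolute constant $C_1$.

\emph{Step 4: the joint density.} The vector $(F,\nabla F)(z)$ consists of orthonormal coordinates of the projection of $G$ onto
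\[
\mathcal T(z)=\{\lambda\otimes(vy\tp+yv\tp):y\in\R^n\}+\R^m\otimes vv\tp .
\]
Let $\Sigma$ be the volume spanned by an orthonormal basis of $\mathcal T(z)$ together with one of $\mathcal T(z')$. The joint density of $(F,\nabla F)$ at $z$ and $z'$ is at most $(2\pi)^{-(n+m-1)}/\Sigma$. To compute $\Sigma$, split the two spaces into mutually orthogonal blocks.
\begin{itemize}
\item Each vector $y$ of an orthonormal basis of $\{v,v'\}^\perp$ gives the unit vector $\lambda\otimes(vy\tp+yv\tp)/\sqrt2$ and its counterpart at $z'$. Their inner product is $\alpha\beta$. These blocks contribute $w^{(n-2)/2}$.
\item Each vector $\nu$ of an orthonormal basis of $\{\lambda,\lambda'\}^\perp$ gives $\nu\otimes vv\tp$ and $\nu\otimes v'v'^\top$, with inner product $\alpha^2$. These blocks contribute $(1-\alpha^4)^{(m-2)/2}$.
\item Let $T=(vv'^\top+v'v\tp)/\sqrt2$. The rest of $\mathcal T(z)$ is spanned by $\lambda\otimes vv\tp$, $\lambda\otimes T$ and $\lambda'\otimes vv\tp$. These vectors span volume $(1-\alpha^2)^{1/2}(1-\beta^2)^{1/2}$, and the same holds at $z'$. The six vectors together form $\{\lambda,\lambda'\}\otimes\{vv\tp,T,v'v'^\top\}$, which spans volume $(1-\beta^2)^{3/2}(1-\alpha^2)^3$. So this block contributes $(1-\beta^2)^{1/2}(1-\alpha^2)^2$.
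\end{itemize}
Thus $\Sigma=w^{(n-2)/2}(1-\alpha^4)^{(m-2)/2}(1-\beta^2)^{1/2}(1-\alpha^2)^2>0$.

Apply (T4) to $F(z)+F(z')$ on the open set $\{|\alpha|<1,\ |\beta|<1\}$. Of the conditions on the pair, we keep only $|F(z)|,|F(z')|\le\delta$ and $w\ge n^{-C_1}$. This gives
\[
\Ex Z^2\le\frac8n+e^{\delta^2}\,\Ex_{z,z'}\big[1_{\{w\ge n^{-C_1}\}}/\Sigma\big],
\]
where $z,z'$ are independent and uniform on $\mathcal Z$. The density of $(\alpha,\beta)$ is at most $\frac{\sqrt{nm}}{2\pi}(1-\alpha^2)^{(n-3)/2}(1-\beta^2)^{(m-3)/2}$. Put $y=(1-\beta^2)/w$, $n_1=n-m-5$ and $m_1=m-4$, and note that $(1-\alpha^2)/w=1-\alpha^2y$. Collecting powers, we obtain
\begin{equation}\label{Eq_int}
\Ex Z^2\le\frac8n+e^{\delta^2}\frac{\sqrt{nm}}{2\pi}\iint_{w\ge n^{-C_1}}\Psi\,d\alpha\,d\beta,\qquad
\Psi:=e^{-n_1\alpha^2y/2}\Big(\frac y{1+\alpha^2}\Big)^{m_1/2}w^{-7/2}.
\end{equation}

\emph{Step 5: the integral.} We split $(-1,1)^2$ into three regions, and use $y\ge1-\beta^2$ and $w\ge1-\beta^2$.
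\begin{itemize}
\item Let $\beta^2\le1/2$. Then $w(1+\alpha^2)\ge1$, so $\Psi\le e^{-n_1(1-\beta^2)\alpha^2/2}(1-\beta^2)^{(m-11)/2}$. Integrating over $\alpha$ gives at most $\sqrt{2\pi/n_1}\,e^{-(m-12)\beta^2/2}$. Hence this region contributes at most $e^{\delta^2}\sqrt{nm/(n_1(m-12))}=1+o(1)$ to \eqref{Eq_int}.
\item Let $\beta^2>1/2$ and $\alpha^2\le1/2$. Then $w\ge1/2$ and $y\le\min\{2/3,\,2(1-\beta^2)\}$. So $\Psi\le C(2/3)^{m/2}(1-\beta^2)^{1/2}e^{-n_1(1-\beta^2)\alpha^2/2}$. Integrating over $\alpha$ shows that this region contributes $O(\sqrt m\,(2/3)^{m/2})=o(1)$.
\item Let $\beta^2>1/2$ and $\alpha^2>1/2$. Since $w\ge n^{-C_1}$, we have $\Psi\lesssim e^{-n_1y/4}y^{m_1/2}\le(2m_1/(en_1))^{m_1/2}$. By \eqref{Eq_superpoly}, this region contributes $o(1)$.
\end{itemize}
Therefore $\Ex Z^2\le1+o(1)$. Together with Step 2, this shows that $Z>0$ with high probability.
\end{proof}

Proposition \ref{Pr_crit} and Lemma \ref{Le_convert} give, with high probability, a point $\bar x\in\K$ that depends only on $G$ and satisfies $\sigma(\bar x)^2\lesssim(3m/n)^{m/2}$. Proposition \ref{Pr_mech} and \eqref{Eq_superpoly} now yield our last result.

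\begin{theo}\label{Th_sdp}
Let Assumptions \ref{As_model} and \ref{As_Q} hold with $\X=\Sn_+$. Then with high probability \eqref{FBSE} fails above $n^C(3m/n)^{m/2}=N^{-1/2+o(1)}$.
\end{theo}

\section{Conclusion}

For Gaussian sections of the simplex with $m\to\infty$ and $m=o(n)$, the exactness threshold of the semi-envelope is the reciprocal of the expected number $N$ of vertices, up to a factor $N^{o(1)}$. The standard projective mapping attains it, and no mapping chosen independently of the linear term of the objective does better. A superpolynomially small parameter is also necessary over the semidefinite cone. In both cases the cause is a feasible point that is nondegenerate only by a tiny margin.

These are results on exactness. They do not bound the running time of a method started near a solution, which may never approach the nearly degenerate points. So they are consistent with the successful runs at $\mu=10^{-3}$ reported in \cite{HLTX}.

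Two questions remain open. We have not proved a matching exactness result for the semidefinite cone, where matrices of higher rank may force a still smaller parameter. Our proofs also do not cover semidefinite programs with $n$ or more constraints.

\end{document}
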